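# The Worst-Case Noise Threshold for Certifying Power System Angle Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voltage magnitudes are known and powers are metered in active–reactive pairs, weighted least-squares (WLS) angle estimation is a phase synchronization problem, and one eigenvalue can certify a global optimum. Guzel, McRae and Zhang proved that this certificate is exact below a noise threshold that shrinks with the number of buses $n$ and a condition number $\kappa$. We determine how far their threshold can be raised for worst-case bounded errors. We use a noise level $\tau$, normalized by the spectral gap, in which their threshold is a small constant. The certificate is exact whenever $\tau<1$. For every fixed $\tau_0>1$, instances with $\tau\le\tau_0$ admit no exact polynomial-time certificate of any kind, unless NP = coNP. The spectral certificate fails at $\tau=O(1)$ even on planar networks of degree six with $\kappa$ of order $n$ or larger. On bounded-degree networks, in the regime where spectral initialization is guaranteed, we certify to relative accuracy $\gamma$ using $(n\kappa/\gamma)^{O(1+\tau^2)}$ convex programs. Under the Exponential Time Hypothesis, this exponent is optimal up to a logarithmic factor when $\kappa$ and $1/\gamma$ are polynomial in $n$.

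## I. Introduction

A state estimator fits bus voltages to noisy power measurements by minimizing a nonconvex objective. An operator would like proof that the minimization has succeeded. Guzel and Zhang [1] supplied such a proof for the angle subproblem. They rewrote its objective as $\|Cx\|^2$ over unit phasors $x$ and applied the spectral certificate of phase synchronization.

Guzel, McRae and Zhang [2] gave guarantees for this approach in terms of a normalized noise level $\eta$. Their initialization theorem tolerates $\eta$ of constant order, but their certification theorem requires
$$\eta\le\frac{1}{4\sqrt n\,(\kappa+1)}.\tag{1}$$
Here $\kappa$ is the largest column norm of the noiseless matrix $C_0$, divided by the gap $\sigma=\sigma_{n-1}(C_0)$. Their experiments certify many orders of magnitude beyond (1), and they leave the fundamental limits open. The factor $\sqrt n\kappa$ could come from the proof, from the choice of certificate, or from the problem itself.

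We show that, in the worst case, it comes from the problem itself. Suppose the magnitudes are exact, $\sigma>0$, and $m$ complex powers are metered with unit weights and error vector $\epsilon$. Define
$$\tau:=(\kappa+2)\,\frac{\sqrt m\,\|\epsilon\|_\infty}{\sigma}.\tag{2}$$
On networks of bounded degree, $\tau$ has the order of $\sqrt n\,\kappa\eta$.

Section III shows that the threshold over all networks is exactly $\tau=1$. Below it, the WLS estimate is unique and the spectral certificate is exact. Arbitrarily close above it, both properties can fail, and certification to inverse-polynomial accuracy is NP-hard. Unless NP = coNP, no polynomial-time certificate has a higher threshold than the spectral one.

That construction uses buses of high degree, so Section IV turns to sparse networks. The spectral certificate still fails at $\tau=O(1)$, on planar networks of degree six and for every order of $\kappa$ from $n$ upward. In this range, (1) can be improved by only a constant factor. Section V shows that sparsity does allow more noise in exchange for more computation: while $\|C-C_0\|_{\rm op}\le\sigma/2$, certification costs $(n\kappa/\gamma)^{O(1+\tau^2)}$. Under the Exponential Time Hypothesis, time $2^{o(\tau^2)}$ is impossible at accuracy $\tau^{-2}$. This holds for the noise bounds $\tau=(\log n)^a$ with $a>1/2$, and $\tau=n^a$ with $0<a\le1/2$.

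Earlier analyses of the certificate give sufficient conditions for exactness, notably under dense Gaussian noise [3]–[5]. Cifuentes et al. [6] give sufficient noise radii for general quadratically constrained problems. In the other direction, unit-modulus quadratic optimization [7] and AC feasibility [8], [9] are NP-hard, and [10] studies the complexity of recognizing exact Max-Cut relaxations. Like [8], [9], we encode a binary choice by a subnetwork with two operating modes. The added difficulty here is to keep the data within a prescribed tiny distance of a noiseless instance, which one eigenvector solves. To our knowledge, no earlier hardness result meets the noise threshold of this certificate.

### Notation

Write $\mathrm j=\sqrt{-1}$, $\odot$ for the entrywise product, and $\mathbb C_1^n$ for the vectors with unit-modulus entries. The map $\operatorname{proj}$ returns a nearest point of $\mathbb C_1^n$, and $\sigma_i$ is the $i$-th largest singular value. Moduli, square roots and positive parts $(\cdot)_+$ act entrywise. For an index set $T$, put $z(T)=\sum_{i\in T}z_i$. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$.

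## II. Background

### A. Angle estimation as phase synchronization

Consider a network with $n$ buses and maximum degree $\Delta$. Each of $m$ meters reads a distinct bus injection or line-end flow. The metered powers are $s(v)=\operatorname{conj}(Av)\odot(Bv)$, where $A$ produces the metered currents and $B$ selects the bus of each meter. With known magnitudes $u$, the data are $\tilde s=s(u\odot x_{\rm gnd})+\epsilon$ for an unknown $x_{\rm gnd}\in\mathbb C_1^n$.

By [2, Prop. 2], the WLS objective on $\mathbb C_1^n$ is
$$f(x):=\|s(u\odot x)-\tilde s\|^2=\|Cx\|^2,$$
$$C:=\operatorname{Diag}(Bu)A\operatorname{Diag}(u)-\operatorname{Diag}(\operatorname{conj}\tilde s)B .$$
Let $x_\star$ be a minimizer and $f_\star=f(x_\star)$. Let $C_0$ be the matrix obtained when $\epsilon=0$, and put $E=C-C_0$. Then $C_0x_{\rm gnd}=0$, and
$$|Cx_{\rm gnd}|=|\epsilon|,\qquad f_\star\le\|\epsilon\|^2,\qquad \|E\|_{\rm op}\le\min\{\|\epsilon\|,\ \sqrt{\Delta+1}\,\|\epsilon\|_\infty\}.\tag{3}$$

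### B. The noise level

We assume $\sigma:=\sigma_{n-1}(C_0)>0$, set $\kappa:=\max_i\|C_0e_i\|/\sigma$, and define $\tau$ by (2).

In [2], the noise is divided by the classical observability margin $\rho$, which Lemma 4 there equates with $\sigma$. Both numbers minimize $\|C_0(x_{\rm gnd}\odot a)\|$ over unit vectors $a\perp\mathbf 1$, but $a$ is real for $\rho$ and complex for $\sigma$. In general, only $\sigma\le\rho$ holds. For example, take a three-bus path at a flat state, metered only by its middle injection, whose lines have different resistance-to-reactance ratios. It has $\sigma=0<\rho$. We therefore read (1) with $\sigma$. Our lower bounds hold under either reading, because dividing by $\rho$ can only lower the noise level.

In our setting, $\eta=4\sqrt2\pi\sqrt{\Delta+1}\,\|\epsilon\|_\infty/\sigma$ and $n-1\le m\le(\Delta+1)n$. Hence $\tau\asymp\sqrt n\,\kappa\eta$ for bounded $\Delta$. For large $\kappa$, condition (1) reaches at most $\tau\approx1/71$, and the underlying [2, Lem. 8] reaches $\tau\approx1/4$.

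### C. Certificates

The spectral certificate [3], [4] is defined by
$$\Lambda(x)=\operatorname{Diag}\big(\operatorname{Re}[\operatorname{conj}(x)\odot C^*Cx]\big),\qquad S(x)=C^*C-\Lambda(x),$$
$$\delta(x)=-n\lambda_{\min}(S(x)).$$
If $X\succeq0$ has unit diagonal, then $\operatorname{tr}(S(x)X)\ge-\delta(x)$. Since $\operatorname{tr}\Lambda(x)=f(x)$, this says
$$\delta(x)\ge f(x)-\operatorname{tr}(CXC^*).\tag{4}$$
In particular, $\delta(x)\ge f(x)-f_\star$. The certificate is *exact* if $\delta(x_\star)=0$. Stationarity on the torus always gives $S(x_\star)x_\star=0$.

To compare it with other methods, define **$\gamma$-certification** as follows. Given rational network data, measurements and $U>0$, distinguish
$$f_\star\le U\qquad\text{from}\qquad f_\star\ge(1+\gamma)U.$$
Any method that returns an estimate certified to relative accuracy better than $\gamma$ solves this problem. Conversely, taking $U=f(x)/(1+\gamma)$ gives a test that accepts every optimal $x$, and accepts only points with $f(x)<(1+\gamma)f_\star$.

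A class of instances has **short proofs** if a polynomial-time verifier accepts some polynomial-length proof in the second case and none in the first. This notion allows the optimal estimate to be supplied for free. An exact spectral certificate gives a short proof: round $\Lambda(x_\star)$ down to a rational diagonal $\Lambda$, and check $C^*C\succeq\Lambda$ and $\operatorname{tr}\Lambda>U$.

### D. Lossless networks and signing problems

All our examples are *lossless*: $u=\mathbf 1$, there are no shunts, and each line has admittance $-\mathrm j\alpha$ with susceptance $\alpha>0$. Then $A=-\mathrm jJ$ with $J$ real and $J\mathbf 1=0$. A flow meter from bus $a$ to bus $a'$ contributes the row $\alpha(x_a-x_{a'})$ to $Jx$. An injection meter contributes the sum of these expressions over the lines at its bus.

Our readings are purely reactive, $\tilde s=\mathrm jq$. After dropping the common factor $-\mathrm j$ from $C$ and $C_0$, we have the real matrix $C=J-\operatorname{Diag}(q)B$.

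For $y\in\mathbb C^n$ with $\|y\|_\infty\le1$, put
$$w=\sqrt{\mathbf 1-|y|^2},\qquad \psi(y)=\|Cw\|^2+\|Cy\|^2 .$$
If $y$ is real, then $\psi(y)=f(w\pm\mathrm jy)$. For any complex $y$, taking $X=ww^*+yy^*$ in (4) gives
$$\delta(x)\ge f_\star-\psi(y)\qquad\text{for all }x\in\mathbb C_1^n.\tag{5}$$

A *signing instance* is a family $\mathcal T$ of subsets of $\{1,\dots,k\}$, each of size two, three or four, with every element in at most three sets. It is *balanced* if some $z\in\{\pm1\}^k$ has $z(T)=0$ for all $T\in\mathcal T$. Write $\mathcal F$ for $\mathcal T$ together with all singletons, so that $k\le|\mathcal F|\le5k/2$.

The instance $\mathcal T_3=\{\{1,2,3\}\}$ is unbalanced, although the cube roots of unity solve its equation. It will produce our duality gaps. The next lemma, a standard reduction recalled in Appendix A, will produce hardness.

**Lemma 1.** *A 3-SAT formula with $M$ clauses can be converted in polynomial time into a signing instance with $k=16M$ that is balanced if and only if the formula is satisfiable.*

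The Exponential Time Hypothesis (ETH) says that 3-SAT needs time exponential in the number of variables. By [11], it also excludes time $2^{o(M)}$. It therefore excludes time $2^{o(k)}$ for deciding balance.

## III. The Exact Threshold

The positive half is the argument of [2, Lem. 8] with its constants optimized.

**Proposition 2.** *If $\tau<1$, then $x_\star$ is unique up to a global phase, and $\delta(x)=0$ if and only if $x$ is optimal.*

*Proof.* Put $\nu=\tau/(\kappa+2)$. By (3), both $\|E\|_{\rm op}$ and $\|Cx_\star\|$ are at most $\nu\sigma$. Hence
$$|\Lambda(x_\star)_{ii}|\le\|Ce_i\|\,\|Cx_\star\|\le(\kappa+\nu)\nu\sigma^2 .$$
By Weyl's inequality, the second smallest eigenvalue of $S(x_\star)$ is at least
$$(1-\nu)^2\sigma^2-(\kappa+\nu)\nu\sigma^2=(1-\tau)\sigma^2>0 .$$
Since $S(x_\star)x_\star=0$, the matrix is positive semidefinite with kernel spanned by $x_\star$. The claims follow from (4) and the identity $f(x)-f_\star=x^*S(x_\star)x$. ∎

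For the negative half, we want a network on which many directions lose stability at the same noise level. A few very small measurement errors can then impose a signing problem on those directions.

Given a signing instance, put $H=2k^2$ and $N=k^5$. The network has a reference bus $0$, *hubs* $1,\dots,H$, a set of $N$ *leaves*, and a *test bus* $t_T$ for each $T\in\mathcal F$.

- Lines of susceptance $1$ join each hub to bus $0$ and to every leaf.
- Bus $t_T$ has a line of susceptance $1$ to each hub $i\in T$, and a line of susceptance $k$ to bus $0$.
- We meter the flows from the hubs to bus $0$, and the injections at the leaves and test buses.

The ground truth is $x_{\rm gnd}=\mathbf 1$, so all true powers vanish and $C_0=J$. Define rational numbers $R_T$ and $c$ by
$$R_{\{i\}}=k+1-N^{-2},\qquad R_{\{i\}}^2=k^2+1+2kc,\qquad R_T=k+|T|c\quad(T\in\mathcal T).$$
Then $N^{-2}\le1-c\le2N^{-2}$. The readings $q$ are zero on the lines, $q_L=1/N+H(1-c)$ at the leaves, and $k+|T|-R_T$ at $t_T$.

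With $\Sigma=x_1+\dots+x_H$, the objective is
$$f(x)=\sum_{i=1}^H|x_i-x_0|^2+\sum_{\text{leaves }\ell}|(H-q_L)x_\ell-\Sigma|^2+\sum_{T\in\mathcal F}|R_Tx_{t_T}-kx_0-x(T)|^2.\tag{6}$$

**Lemma 3.** *Let $k\ge23$ and $U=1/N+2H(1-c)$.*

*(a) The instance has $\sigma>0$ and $\tau\le1+O(1/k)$.*

*(b) We have $f_\star\ge U$. If $z\in\mathbb C_1^k$ satisfies $z(T)=0$ for all $T\in\mathcal T$, then $\psi(y)=U$ for some $y\neq0$ with $y_0=0$. This $y$ is real when $z$ is real.*

*(c) If $\mathcal T$ is unbalanced, then $f_\star\ge(1+n^{-6})U$.*

The proof is in Appendix B.

**Theorem 4 (Exact threshold).** *Fix $\tau_0>1$. Among lossless instances with $\tau\le\tau_0$, of unrestricted degree:*

*(a) some have two minimizers that do not differ by a global phase;*

*(b) some have $\delta(x)>0$ for every $x\in\mathbb C_1^n$;*

*(c) $n^{-6}$-certification is NP-hard, and has no short proofs unless NP = coNP.*

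*Proof.* Adding unused elements to a signing instance makes $k$ as large as we wish. Lemma 3(a) then gives $\tau\le\tau_0$.

For (a), take any balanced instance. By Lemma 3(b), both $w+\mathrm jy$ and $w-\mathrm jy$ are optimal. They are distinct and agree at bus $0$.

For (b), take $\mathcal T_3$, with $z_1,z_2,z_3$ the cube roots of unity. Lemma 3 gives $\psi(y)=U<f_\star$, and (5) applies.

For (c), Lemmas 1 and 3 map satisfiable formulas to instances with $f_\star=U$, and unsatisfiable formulas to instances with $f_\star\ge(1+n^{-6})U$. The map takes polynomial time. Short proofs would therefore place unsatisfiability in NP. ∎

Thus the constant $1$ in Proposition 2 is optimal. Unless NP = coNP, it remains optimal if the eigenvalue test is replaced by any other certificate of polynomial size that can be checked in polynomial time.

## IV. Networks of Bounded Degree

Theorem 4 obtains the factor $\sqrt m$ by letting the errors of many leaves act on one hub. In a sparse network, each bus appears in only a few measurements, so one might expect this factor to disappear. However, a feeder can collect errors just as well. Its total flow is inferred by summing its metered loads, and their errors add.

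Given a signing instance, choose a power of two $\beta\ge2$ and a large integer $K$. *Stiff* lines have susceptance $K$, and *weak* lines have susceptance $\beta$. The network has three parts.

- **Backbone.** This is a path of stiff lines with a bus $b_i$ for each $i\le k$ and a bus $b_T$ for each $T\in\mathcal F$. Each line has one flow meter, which reads zero.
- **Switches.** For each $i$, add a path $b_i,p_i,h_i$ of two stiff lines. The injection at $p_i$ is metered and reads $3\mathrm j/K$.
- **Feeders.** For each $T\in\mathcal F$, add a complete binary tree of stiff lines on $\beta^2-1$ buses. Its root $r_T$ has a stiff *tie* to $b_T$ and a weak line to each $h_i$ with $i\in T$. Every injection in the tree is metered, as is the flow from $r_T$ into the tie. All these meters read zero.

The degree is at most seven, $n=3k+|\mathcal F|\beta^2$, and $m\asymp n\asymp k\beta^2$.

Suppose the angle across switch $i$ is $2z_i/K$. Its reactive reading sees $z_i^2$ but not the sign of $z_i$, while feeder $T$ sees $z(T)$. The scaled objective $K^2f$ is then modeled by
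$$\begin{aligned}\Phi(z)&:=\sum_{i=1}^k(|z_i|^2-3)^2+4\sum_{T\in\mathcal F}|z(T)|^2\\&=8k+\sum_{i=1}^k(|z_i|^2-1)^2+4\sum_{T\in\mathcal T}|z(T)|^2 .\end{aligned}$$

**Lemma 5.** *There is an absolute constant $c_0$ such that the following hold whenever $K\ge c_0(n+k^2)$.*

*(a) For each $z\in\mathbb C^k$ with $\|z\|_\infty\le2$, some $y$ satisfies $K^2\psi(y)\le\Phi(z)+0.01$. This $y$ is real when $z$ is real.*

*(b) We have $\min_{z\in\mathbb R^k}\Phi(z)-0.01\le K^2f_\star\le9k$.*

*(c) There is a ground truth for which $\sigma\asymp1$, $\kappa\asymp K$, $\|E\|_{\rm op}\le\sigma/3$ and $\tau=O(\sqrt k)$.*

The proof is in Appendix C.

Suppose $\mathcal T$ is unbalanced. Given $z\in\mathbb R^k$, let $\hat z\in\{\pm1\}^k$ be its signs. Some $T\in\mathcal T$ has $|\hat z(T)|\ge1$. Since $|z_i-\hat z_i|\le|z_i^2-1|$, Cauchy–Schwarz gives
$$1\le|z(T)|+\sum_{i\in T}|z_i^2-1|\le\sqrt{17/4}\,\sqrt{\Phi(z)-8k}.$$
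Hence $\Phi(z)\ge8k+4/17$. Together with Lemma 5, this yields
$$K^2f_\star\le8k+0.01\ \text{ if balanced},\qquad K^2f_\star\ge8k+0.22\ \text{ otherwise}.\tag{7}$$

**Theorem 6 (Planar networks).** *There is an absolute constant $c_1$ with the following property. For every $n=4^a+9$ with integer $a\ge2$, and every integer $K\ge c_1n$, some planar lossless instance with $n$ buses and degree at most six has $\kappa\asymp K$, $\tau\le c_1$, and*
$$\delta(x)\ge f_\star/130>0\qquad\text{for all }x\in\mathbb C_1^n .$$

*Proof.* Use $\mathcal T_3$ with $k=3$ and $\beta=2^{a-1}$. The degree is at most six, and Lemma 5(c) gives the bounds on $\kappa$ and $\tau$.

Place $b_i$ next to $b_{\{i\}}$ on the backbone. Without the feeder of $\{1,2,3\}$, the network consists of three disjoint cycles connected by bridges, with trees attached, so it is outerplanar. Adding one root and its pendant tree preserves planarity.

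The cube roots of unity have $\Phi=24$. Lemma 5(a), (5) and (7) therefore give $K^2\delta(x)\ge0.21$. Finally, $24<K^2f_\star\le27$. ∎

These instances have $\eta=O(1/(\sqrt n\,\kappa))$, and $\kappa$ can be varied with $n$ fixed. Neither factor in (1) can therefore be replaced by one of smaller order. Letting $k$ grow gives a lower bound for all algorithms.

**Theorem 7 (Cost of certification).** *Fix a rational $a$, and let $t(n)=n^a$ with $0<a\le1/2$, or $t(n)=(\log n)^a$ with $a>1/2$. Consider $t(n)^{-2}$-certification on lossless instances with*
$$\Delta\le7,\qquad\kappa=O(n^2),\qquad\|E\|_{\rm op}\le\sigma/3,\qquad\tau\le t(n).$$
*Under ETH, this problem cannot be solved in time $2^{o(t(n)^2)}$, even when all input numbers have $O(\log n)$ bits. For $t(n)=n^a$, it is NP-hard and has no short proofs unless NP = coNP.*

*Proof.* Lemma 5(c) gives $\tau\le c_2\sqrt k$ for an absolute $c_2\ge7$. Given a signing instance, choose the least $\beta$ for which $t(n)\ge c_2\sqrt k$, and set $K=\lceil c_0(n+k^2)\rceil$. The resulting instance belongs to the stated class.

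Put $U=(8k+0.01)/K^2$. Since $t(n)^{-2}\le1/(49k)$, certification decides balance by (7).

Doubling $\beta$ multiplies $n$ by at most four, and $\beta=2$ gives $n\le13k$. By minimality of $\beta$, we thus have $t(n)^2=O(k)$. Since $\log n=o(t(n)^2)$, the network is built in time $2^{o(k)}$. An algorithm running in time $2^{o(t(n)^2)}$ would then contradict ETH. For $t(n)=n^a$, the reduction takes polynomial time, and we conclude as in Theorem 4(c). ∎

Estimating the angles remains easy in all our examples. When $\|E\|_{\rm op}\le\sigma/3$, the spectral initializer lies within $8\sqrt2\,\|\epsilon\|/\sigma$ of $x_{\rm gnd}$, up to phase [2, Lem. 3]. This distance tends to zero as $n$ grows in both constructions.

## V. Certification Beyond the Threshold

We now show that the exponent $\tau^2$ is attainable. On a sparse network, only $O(\tau^2)$ buses can have a large Lagrange multiplier, and guessing those multipliers makes the problem convex. The method combines two classical devices: a diagonal shift that is constant on the feasible set [12], and a grid search over a few nonconvex directions [13].

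Put $\mu=\sigma_{n-1}(C)$ and $L=\|C\|_{\rm op}$, and suppose $\mu>0$. Let $\phi$ be a unit bottom eigenvector of $C^*C$, and define
$$Q=C^*C+\mu^2\phi\phi^*-\tfrac12\mu^2I\ \succeq\ \tfrac12\mu^2I .$$
For $g\in\mathbb C^n$, let $x(g)$ solve the convex program
$$\min\ \tfrac12x^*Qx-\operatorname{Re}(g^*x)\quad\text{subject to }|x_i|\le1\text{ for all }i.\tag{8}$$
Adding the first-order optimality inequalities for $g$ and $g'$ gives
$$\|x(g)-x(g')\|\le2\mu^{-2}\|g-g'\|.\tag{9}$$

**Lemma 8.** *Choose the phase of $x_\star$ so that $\phi^*x_\star\ge0$. Then $x_\star=x(g)$ for some*
$$g=(\mu^2\sqrt n-\xi)\phi+d,\tag{10}$$
*where $0\le\xi\le L\sqrt{f_\star}$, $\|d\|\le L\sqrt{f_\star}$, and $d$ has at most $k_\star:=4L^2f_\star/\mu^4$ nonzero entries.*

*Proof.* Write $\zeta=\phi^*x_\star$ and $\Lambda=\Lambda(x_\star)$, and set
$$\xi=\mu^2(\sqrt n-\zeta),\qquad d=(\Lambda-\tfrac12\mu^2I)_+\,x_\star .$$
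Since $C^*Cx_\star=\Lambda x_\star$, we have
$$g-Qx_\star=(\tfrac12\mu^2I-\Lambda)_+\,x_\star .$$
This is an outward normal to the feasible set of (8) at $x_\star$, so $x_\star=x(g)$.

Next, $\sum_i\Lambda_{ii}^2=\|C^*Cx_\star\|^2\le L^2f_\star$. This bounds both $\|d\|$ and the number of indices with $\Lambda_{ii}>\mu^2/2$. Finally,
$$f_\star\ge\mu^2(n-\zeta^2)\ge\mu^2(\sqrt n-\zeta)^2,$$
so $\xi\le\mu\sqrt{f_\star}\le L\sqrt{f_\star}$. ∎

**Theorem 9 (Certification by enumeration).** *On any network with $\sigma>0$ and $\|E\|_{\rm op}\le\sigma/2$, and for any $0<\gamma\le1$, $\gamma$-certification can be solved with one eigendecomposition and*
$$(n\kappa/\gamma)^{O(1+\Delta\tau^2)}$$
*convex programs of the form (8). The algorithm does not need to know $\sigma$, $\kappa$ or $\tau$.*

*Proof.* Put $\omega=\gamma\mu^2\sqrt U/(48L\sqrt n)$. Consider all vectors (10) in which $\xi$, $\operatorname{Re}d_i$ and $\operatorname{Im}d_i$ are multiples of $\omega$ of modulus at most $L\sqrt U$, and $d$ has at most $4L^2U/\mu^4$ nonzero entries.

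Process these vectors in order of increasing support size of $d$. For each one, compute $\hat x=\operatorname{proj}(x(g))$. Stop and report the first case if $f(\hat x)<(1+\gamma)U$. If the list is exhausted, report the second case.

If $f_\star\ge(1+\gamma)U$, the answer is correct and no support larger than $k_\star$ is visited.

If $f_\star\le U$, round the parameters of Lemma 8 toward zero. This gives a listed vector and moves $g$ by at most $3\omega\sqrt n$. Projection at most doubles the distance to $x_\star$, so (9) gives
$$\sqrt{f(\hat x)}\le\sqrt U+12L\omega\sqrt n/\mu^2=(1+\gamma/4)\sqrt U .$$
Thus $f(\hat x)\le(1+9\gamma/16)U$, which leaves slack for solving (8) approximately. The search stops with the correct answer at support size at most $k_\star$.

It remains to count. Each row of $C_0$ has at most $\Delta+1$ nonzero entries, so Cauchy–Schwarz gives $\|C_0\|_{\rm op}\le\sqrt{\Delta+1}\,\kappa\sigma$. Therefore
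$$L\le\sqrt{\Delta+1}\,(\kappa+2)\sigma,\qquad\mu\ge\sigma/2,\qquad\sqrt{f_\star}\le\frac{\tau\sigma}{\kappa+2},$$
and $k_\star\le64(\Delta+1)\tau^2$. The search visits at most $(n+1)^{k_\star}$ supports. Each has at most $2k_\star+1$ real parameters, and each parameter takes at most $1+96\sqrt n\,L^2/(\gamma\mu^2)$ values. ∎

For bounded $\Delta$ and polynomial $\kappa$ and $1/\gamma$, the cost is $2^{O((1+\tau^2)\log n)}$. This matches Theorem 7 up to the logarithm in the exponent. In particular, every constant $\tau$ can be handled in polynomial time on such networks, so the large degrees in Theorem 4(c) are needed unless P = NP.

Proposition 2 and Theorem 9 also hold with general weights and magnitude errors. The same proofs apply once $\sqrt m\,\|\epsilon\|_\infty$ in (2) is replaced by $\max\{\|E\|_{\rm op},\|Ex_{\rm gnd}\|\}$.

## VI. Conclusions

Under worst-case bounded errors, the spectral certificate is exact for $\tau<1$, and no polynomial-time certificate has a higher threshold on general networks unless NP = coNP. The factor $\sqrt n\,\kappa$ in the guarantee of [2] is necessary even on planar networks of bounded degree, when $\kappa$ is at least of order $n$. Sparse networks can be certified beyond the threshold, at a cost that under ETH must grow exponentially in $\tau^2$.

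Our lower bounds use coordinated errors and leave some injections unmetered. They do not settle the threshold for independent random errors or for complete bus metering, which is the setting of the certification experiments in [2]. They do show that an explanation of those experiments must use more than $n$, $\kappa$ and $\eta$. We also leave open the bounded-degree threshold for $\kappa\ll n$, and the logarithmic gap between Theorems 7 and 9.

## Appendix: Proofs

### A. Signing instances (Lemma 1)

Identify truth values with signs. Introduce a global variable $F$, and a variable $w$ for each clause $a\vee b\vee c$. Require that $(a,b,w)$ are not all equal and that $(-w,c,F)$ are not all equal. These requirements are invariant under negating all variables, so we may take $F$ false. A suitable $w$ then exists exactly when the clause holds.

Three signs are not all equal exactly when a fourth sign can bring their sum to zero. Adding a new variable to each triple therefore gives $2M$ zero-sum constraints with four literals each.

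Finally, replace a variable with $r$ occurrences by a chain $z^1,\dots,z^{2r}$ with constraints $z^i+z^{i+1}=0$. Its $i$-th occurrence uses $z^{2i-1}$ if positive and $z^{2i}$ if negated. This gives $16M$ elements, each in at most three sets. ∎

### B. The exact threshold (Lemma 3)

*Part (a).* The test readings lie in $[0,4(1-c)]$. Hence
$$\|\epsilon\|_\infty=q_L=N^{-1}(1+O(k^{-3})),\qquad m=N(1+O(k^{-3})).$$
The squared column norms of $J$ are at most $N+5$ at a hub, $H^2$ at a leaf, $(k+4)^2$ at a test bus, and $H+k^2|\mathcal F|$ at bus $0$. All are at most $N+5$.

To bound $\sigma$, take any $y$ with $\|Jy\|\le1$. Subtract a multiple of $\mathbf 1$ so that its hub entries sum to zero. The line and leaf rows give
$$\|y_{\rm hub}\|^2+H|y_0|^2+H^2\|y_{\rm leaf}\|^2\le1 .$$
The test rows are $(k+|T|)y_{t_T}-ky_0-y(T)$. The incidence matrix of $\mathcal F$ has row and column sums at most four, so its norm is at most four. Therefore
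$$\|y_{\rm test}\|\le\sqrt{|\mathcal F|}\,|y_0|+\frac{4\|y_{\rm hub}\|+1}{k}=O(k^{-1/2}).$$
Thus $\|y\|^2\le1+O(1/k)$, which proves $\sigma^{-2}\le1+O(1/k)$. It follows that
$$\tau\le\big(\sqrt{N+5}\,\sigma^{-2}+2\sigma^{-1}\big)\sqrt m\,\|\epsilon\|_\infty\le1+O(1/k).$$

*Part (b).* Put $D=H-|\Sigma|$. The first two sums in (6) total at least
$$2D+N(D-q_L)^2=U+N\big(D-H(1-c)\big)^2\ge U.\tag{11}$$

Given $z$, extend it to all hubs by setting $z_{k+i}=-z_i$ for $i\le k$ and using alternating signs afterwards. The extended entries sum to zero. With $\varsigma=\sqrt{1-c^2}$, set
$$y_i=\varsigma z_i\ \text{ at the hubs},\qquad y_{t_T}=\varsigma z(T)/R_T,$$
and $y=0$ elsewhere.

Every $T\in\mathcal F$ satisfies $R_T^2=(k+|T|c)^2+\varsigma^2|z(T)|^2$. Hence $w_i=c$ at the hubs and $w_{t_T}=(k+|T|c)/R_T$, so the test rows of both $Cw$ and $Cy$ vanish. The line rows contribute $2H(1-c)$ to $\psi(y)$, and the leaf rows contribute $1/N$. Thus $\psi(y)=U$.

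*Part (c).* Let $x$ be optimal with $x_0=1$, and write $f_\star=U+\xi^2$ with $\xi\ge0$. By (6) and (11),
$$\big|R_T-|k+x(T)|\big|\le\xi\qquad(T\in\mathcal F).\tag{12}$$
For $T=\{i\}$, this gives
$$2k\,|\operatorname{Re}x_i-c|=\big||k+x_i|^2-R_{\{i\}}^2\big|\le(2k+2)\xi .$$
So $|\operatorname{Re}x_i-c|\le2\xi$, and consequently $\big||\operatorname{Im}x_i|-\varsigma\big|\le4\xi/\varsigma$. There are therefore signs $z_1,\dots,z_k$ with $|x_i-c-\mathrm j\varsigma z_i|\le6\xi/\varsigma$.

Since $\mathcal T$ is unbalanced, some $T\in\mathcal T$ has $|z(T)|\ge1$. Using $2R_T+1\le3k$, we obtain
$$|k+x(T)|\ge\sqrt{R_T^2+\varsigma^2}-\frac{24\xi}{\varsigma}\ge R_T+\frac{\varsigma^2}{3k}-\frac{24\xi}{\varsigma}.$$
With (12), this forces $\xi\ge\varsigma^3/(75k)$. Finally, $\varsigma^2\ge N^{-2}$, $U\le2/N$ and $k\ge23$, so
$$\xi^2\ge\frac{N^{-6}}{(75k)^2}\ge2N^{-7}\ge n^{-6}U.\qquad∎$$

### C. Networks of bounded degree (Lemma 5)

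All implied constants below are absolute and independent of $c_0\ge10$. We use $\beta^2\le n\le K$ and $k\beta\le n$.

Let $J_T$ consist of the $\beta^2$ rows of feeder $T$, including its tie. On these rows, $C$ agrees with $J$. For any $x\in\mathbb C^n$, summing the injection rows and subtracting the tie row leaves $\beta\sum_{i\in T}(x_{r_T}-x_{h_i})$. Cauchy–Schwarz gives
$$\Big|\sum_{i\in T}(x_{r_T}-x_{h_i})\Big|\le\|J_Tx\|.\tag{13}$$

Call the backbone buses and the roots the *core*. They are connected by $O(k)$ metered stiff lines. If $J_{\rm core}$ consists of the rows of these lines, then any two core buses satisfy
$$|x_a-x_{a'}|=O\big(\sqrt k\,\|J_{\rm core}x\|/K\big).\tag{14}$$

*Part (a).* Put $P_T=-2z(T)/(\beta K)$. Define $y=y(z)$ to be zero on the backbone, with
$$y_{p_i}=z_i/K,\qquad y_{h_i}=2z_i/K,\qquad y_{r_T}=-P_T/K .$$
For any other bus $a$ of feeder $T$, let $a'$ be its parent and $N_a$ the size of its subtree. Set $y_a=y_{a'}+N_aP_T/K$. Subtree sizes at least halve at each level, so $|y_a|=O(\beta/K^2)$ throughout the feeders.

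The rows of $Cy$ are as follows.

- Backbone rows vanish, and switch rows are $O(K^{-2})$.
- The tie row of feeder $T$ equals $-P_T$, and its nonroot injection rows equal $P_T$.
- Its root row equals $-(\beta^2-2)P_T-P_T+\beta^2P_T+\beta|T|y_{r_T}=P_T+O(K^{-2})$.

For $Cw$, use $J\mathbf 1=0$ and $w_a=1-|y_a|^2/2+O(|y_a|^4)$.

- Backbone rows vanish, and switch row $i$ equals $(|z_i|^2-3)/K+O(K^{-3})$.
- In a feeder row, each stiff line contributes $O(\beta^2/K^3)=O(K^{-2})$.
- Each weak line contributes $O(\beta/K^2)$, and only to a root row.

The main terms have total squared norm $\Phi(z)/K^2$. The error terms have total norm $O(\beta\sqrt k/K^2)$. Since $\Phi(z)=O(k)$, we get $K^2\psi(y)\le\Phi(z)+O(k\beta/K)$. This proves (a) for large $c_0$.

*Part (b).* We have $f_\star\le f(\mathbf 1)=9k/K^2$. Rotate a minimizer $x$ so that it equals $1$ at some backbone bus. By (14), $x_a=1+O(k/K^2)$ on the core.

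Write $x_{h_i}=x_{b_i}\exp(2\mathrm jz_i/K)$ with $z_i$ real and $|z_i|\le\pi K/2$. Switch row $i$ is $(2K-3/K)x_{p_i}-K(x_{b_i}+x_{h_i})$. By the reverse triangle inequality, $K$ times its modulus is at least
$$\big|2K^2(1-\cos(z_i/K))-3\big|.\tag{15}$$
This quantity is at most $3\sqrt k$. Since $2(1-\cos\theta)\ge4\theta^2/\pi^2$ for $|\theta|\le\pi$, we obtain $z_i^2=O(\sqrt k)$. Hence (15) equals $|z_i^2-3|+O(k/K^2)$.

It also follows that $x_{h_i}=1+2\mathrm jz_i/K+O(k/K^2)$. Then (13) gives
$$K\|J_Tx\|\ge2|z(T)|-O(k/K).$$
Combining the $O(k)$ switches and feeders yields
$$\sqrt{\Phi(z)}\le K\sqrt{f_\star}+O(k^{3/2}/K).$$
Squaring gives $\Phi(z)\le K^2f_\star+O(k^2/K)$, which proves (b) for large $c_0$.

*Part (c).* Take $x_{\rm gnd}=w+\mathrm jy$ with $y=y(\sqrt3\,\mathbf 1)$. The main terms of the switch rows then vanish. By (3) and the row computations in part (a),
$$\|\epsilon\|_\infty=O\Big(\frac1{\beta K}+\frac\beta{K^2}\Big)=O\Big(\frac1{\beta K}\Big).$$
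Consequently $\|E\|_{\rm op}=O(1/K)$ and $\|C_0-J\|_{\rm op}=O(1/K)$. The largest column norm of $J$ is of order $K$. We claim that $\sigma_{n-1}(J)\asymp1$.

For the upper bound, the vector $y=y(\mathbf 1)$ has $\|Jy\|=O(\sqrt k/K)$. Its distance from the constant vectors is at least $\sqrt{2k}/K$, because $y_{h_i}-y_{b_i}=2/K$ for every $i$.

For the lower bound, take any $y$ with $\|Jy\|\le1$, shifted to vanish at some backbone bus. By (14), its core entries are $O(\sqrt k/K)$. Summing the injection rows over the subtree of a nonroot bus $a$ gives
$$K|y_a-y_{a'}|\le\sqrt{N_a}\,\|J_Ty\| .$$
Adding these geometrically decreasing bounds along the path from the root gives $|y_a-y_{r_T}|=O(\beta\|J_Ty\|/K)$. The backbone and feeders thus contribute $O((nk+\beta^4)/K^2)=O(1)$ to $\|y\|^2$.

For the remaining buses, (13) and the switch rows give
$$|y_{h_i}|\le|y_{r_{\{i\}}}|+\|J_{\{i\}}y\|,\qquad 2|y_{p_i}|\le|y_{h_i}|+|y_{b_i}|+1/K .$$
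Hence $\|y\|=O(1)$, which proves the claim.

For large $c_0$, we conclude that $\sigma\asymp1$, $\kappa\asymp K$ and $\|E\|_{\rm op}\le\sigma/3$. Finally,
$$\tau=O\Big(K\cdot\beta\sqrt k\cdot\frac1{\beta K}\Big)=O(\sqrt k).\qquad∎$$

## References

[1] I. Guzel and R. Y. Zhang, "Power system state estimation by phase synchronization and eigenvectors," arXiv:2409.12828, 2024.

[2] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762, 2026.

[3] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, vol. 163, 2017.

[4] N. Boumal, "Nonconvex phase synchronization," *SIAM J. Optim.*, vol. 26, 2016.

[5] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[6] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Math. Program.*, vol. 193, 2022.

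[7] S. Zhang and Y. Huang, "Complex quadratic optimization and semidefinite programming," *SIAM J. Optim.*, vol. 16, 2006.

[8] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[9] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Oper. Res. Lett.*, vol. 47, 2019.

[10] A. Bhardwaj, "The complexity of recognizing SDP exactness for the maximum cut problem," arXiv:2609.03508, 2026.

[11] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[12] P. L. Hammer and A. A. Rubin, "Some remarks on quadratic programming with 0-1 variables," *Rev. Française Inform. Rech. Opér.*, vol. 4, 1970.

[13] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.
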